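# Hard-Clustering with a Free Number of Gaussians: NP-Hard in the Plane, Polynomial from Dimension 14

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete-data maximum likelihood estimation (CMLE) fits a partition and a mixture of spherical Gaussians to a data set. Blömer, Brauer and Bujna [BBB16] call a partition well-defined if every cluster has at least two points, and they approximate the optimum for a given number $K$ of clusters.

The objective charges for the entropy of the partition, so it can also be asked to choose $K$. We ask which well-defined partition it then selects, and whether that partition can be computed.

The answer depends on the dimension $d$. For $d\ge14$ and every data set, all optimal clusters have two or three points, and an exact optimum can be computed in polynomial time. For $d=2,3,4$ the problem is NP-hard. We also determine, up to a logarithmic factor, the minimum cluster size $q$ at which this fragmentation stops being inevitable. If $q\le(1-o(1))d/\ln d$, every optimal cluster has fewer than $2q$ points. If $q\ge(1+o(1))d$, optimal clusters can be arbitrarily large.

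## 1 Preliminaries

We first write the objective as a sum of cluster costs. Then we state the problem and relate it to earlier work.

### 1.1 Complete-Data Log-Likelihood of a Partition

Let $X\subset\mathbb R^d$ consist of $n\ge2$ distinct points. For a set $S$ of $m\ge2$ points with mean $\mu(S)$, let
$$W(S)=\sum_{\{x,x'\}\subseteq S}\|x-x'\|^2,\qquad V(S)=\frac1m\sum_{x\in S}\|x-\mu(S)\|^2=\frac{W(S)}{m^2}.$$
Given a partition $\mathcal C$ of $X$, the best mixture gives a cluster $C$ the weight $|C|/n$, the mean $\mu(C)$ and the variance $V(C)/d$ [CG92, BBB16]. The resulting complete-data negative log-likelihood is
$$\mathcal L_X(\mathcal C)=\sum_{C\in\mathcal C}|C|\left(\frac d2\ln\frac{2\pi e\,V(C)}{d}+\ln\frac n{|C|}\right).\tag{1}$$

**Definition 1.** The *cost* of a set $S$ of $m\ge2$ points is
$$c(S)=m\left(\frac d2\ln\big(4V(S)\big)-\ln\frac m2\right).$$

The difference $\mathcal L_X(\mathcal C)-\sum_{C\in\mathcal C}c(C)$ depends only on $n$ and $d$. Translating or scaling $X$ changes the costs of all partitions by the same amount.

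### 1.2 A Free Number of Clusters

As in [BBB16], a partition is *well-defined* if all its clusters have at least two points. We write $OPT(X,K)$ for the minimum of (1) over well-defined partitions with $K$ clusters. An instance is well-defined if its squared pairwise distances are at least $4d/\pi$. This can always be arranged by scaling, which does not change the optimal partitions.

**Problem 2 (free CMLE).** Given $X$, find a well-defined partition, with any number of clusters, that minimizes (1). In the variant with *minimum size $q$*, every cluster must have at least $q$ points.

Up to a factor $n$, (1) is the objective of spherical cross-entropy clustering. Tabor and Spurek [TS14] use its entropy term to remove clusters during a local search, and thereby to select $K$. Criteria with free variances are known to produce some small spurious clusters, and Gallegos and Ritter [GR10] counter this with lower bounds on the cluster sizes.

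The algorithms of [BBB16] are approximate and take time exponential in $K$. The hardness results for the marginal likelihood [TD18] and for planar $K$-means [MNV12] concern a prescribed $K$. We know of no earlier result on the complexity of Problem 2.

In microaggregation and in $q$-anonymity, some optimal solution has only clusters of size below $2q$, simply because splitting a cluster never raises the cost [DM02, BW10]. That argument does not apply here. Cutting $m$ points into pairs raises the entropy term by $\ln(m/2)$ per point, which is unbounded in every fixed dimension.

### 1.3 Balls and Spheres

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $|\mathbb S^d|$ be the area of the unit sphere in $\mathbb R^{d+1}$. We use the standard facts
$$\omega_d\le\frac{(2\pi e/d)^{d/2}}{\sqrt{\pi d}},\qquad A_d:=\frac{|\mathbb S^d|}{\omega_d}=(d+1)\int_{-1}^1(1-t^2)^{d/2}\,dt=O(\sqrt d).\tag{2}$$

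## 2 Main Results (Theorems 3, 5 and 6)

**Theorem 3.** Let $d\ge14$.

(a) Every finite $S\subset\mathbb R^d$ with $|S|\ge4$ contains a pair $P$ with $c(P)+c(S\setminus P)<c(S)$. Hence every optimal solution of free CMLE consists of pairs and triples.

(b) For $X\subset\mathbb Q^d$, an optimal solution of free CMLE can be computed in time polynomial in the input length. The dimension may be part of the input.

A partition with fewer than $n/3$ clusters has a cluster of at least four points. This gives the following.

**Corollary 4.** If $d\ge14$ and $1\le K<n/3$, then $OPT(X,K+1)<OPT(X,K)$.

**Theorem 5.** For each $d\in\{2,3,4\}$, free CMLE is NP-hard, even on well-defined instances in $\mathbb Z^d$. Moreover, the unique optimal solution for $\{0,\pm e_1,\dots,\pm e_d\}$ is a single cluster.

The two theorems are compatible because $d$ appears in the objective. Embedding a planar instance in $\mathbb R^{14}$ changes the costs.

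**Theorem 6.** For every $\varepsilon\in(0,1)$ and all sufficiently large $d$, free CMLE with minimum size $q$ has the following properties.

(a) If $2\le q\le(1-\varepsilon)d/\ln d$, then on every instance all clusters of every optimal solution have fewer than $2q$ points.

(b) If $q\ge(1+\varepsilon)d$, then for every $\ell$ there is an instance on which every optimal solution has a cluster of more than $\ell$ points.

We do not determine the complexity of free CMLE for $d=1$ or $5\le d\le13$. Section 6.2 describes an obstacle to closing the latter gap.

## 3 Proof of Theorem 3

The proof has three steps.

- In Section 3.1 we give a condition under which splitting a subset off a cluster lowers the cost. Stereographic projection turns it into a condition on spherical caps.
- In Section 3.2 we show that some pair always meets the condition. We use the packing bound of Blichfeldt and Rankin [Bli29, Ran55].
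- In Section 3.3 we optimize over pairs and triples by simplex matching [AK11], as Blocki and Williams [BW10] did for 2-anonymity.

### 3.1 Split Off a Subset

Let $S$ have $m$ points, and normalize it so that $\mu(S)=0$ and $V(S)=1$. For $T\subseteq S$ with $|T|\ge2$, define $M(T)$ and $\rho(T)>0$ by
$$M(T)=\frac1{|T|}\sum_{x\in T}\|x\|^2,\qquad \rho(T)^2=V(T)\,e^{1-M(T)}.$$
Since $V(T)\le M(T)\le e^{M(T)-1}$, we have $\rho(T)\le1$.

**Lemma 7 (splitting).** Let $T\subset S$ have $t$ points, where $2\le t\le m-2$. If $m\,\rho(T)^d\le t/e$, then $c(T)+c(S\setminus T)<c(S)$.

*Proof.* Let $R=S\setminus T$. The normalization gives $t(M(T)-1)+(m-t)(M(R)-1)=0$. Therefore
$$t\ln V(T)+(m-t)\ln V(R)=2t\ln\rho(T)+2(m-t)\ln\rho(R)\le2t\ln\rho(T).\tag{3}$$
Using $(m-t)\ln\frac m{m-t}<t$, we obtain
$$c(T)+c(R)-c(S)\le td\ln\rho(T)+t\ln\frac mt+(m-t)\ln\frac m{m-t}<t\ln\frac{e\,m\,\rho(T)^d}{t}\le0.\qquad\square$$

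We map $\mathbb R^d$ injectively into $\mathbb S^d$ by
$$u(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}.$$

**Lemma 8 (caps).** If $u(T)$ lies in a closed cap of angular radius $\beta\le\pi/2$, then $\rho(T)\le\sin\beta$.

*Proof.* Let $z$ be the centre of the cap. Write $\mu,M,V$ for $\mu(T),M(T),V(T)$. Every $x\in T$ satisfies
$$\big\langle z,(2x,\|x\|^2-1)\big\rangle\ge(1+\|x\|^2)\cos\beta .$$
Averaging over $T$ and applying the Cauchy–Schwarz inequality gives
$$(1+M)^2\cos^2\beta\le4\|\mu\|^2+(M-1)^2=(1+M)^2-4V.$$
Thus $V\le\left(\frac{1+M}2\right)^2\sin^2\beta\le e^{M-1}\sin^2\beta$. $\square$

### 3.2 Find a Close Pair on the Sphere

The next lemma is a numerical form of Rankin's bounds. We include the classical argument because we need the constant for every $m\ge4$.

**Lemma 9.** Let $d\ge14$ and $m\ge4$. If $u_1,\dots,u_m\in\mathbb S^d$ have minimum Euclidean distance $2s>0$, then $ms^d<3/5$.

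*Proof.* We have $\langle u_i,u_j\rangle\le1-2s^2$ for $i\ne j$.

Suppose first that $s^2>1/2$. A set of vectors in $\mathbb R^{d+1}$ with pairwise negative inner products has at most $d+2$ elements [Ran55]. Moreover, $\|\sum_iu_i\|^2\ge0$ gives $s^2\le\frac m{2(m-1)}$. For $m=4$ we get $ms^d\le4(2/3)^7<3/5$. For $m\ge5$ we get
$$ms^d\le(d+2)(5/8)^{d/2}\le16\,(5/8)^7<3/5.$$

Now suppose that $s^2\le1/2$. Let $b=\sqrt2\,s$ and $\kappa=\sqrt{1-b^2}$. For $z\in\mathbb S^d$ put
$$a_i=\max\{0,\langle u_i,z\rangle-\kappa\},\qquad a=\sum_ia_i,\qquad Q=\sum_ia_i^2 .$$
Then
$$(Q+\kappa a)^2=\Big\langle\sum_ia_iu_i,z\Big\rangle^2\le\Big\|\sum_ia_iu_i\Big\|^2\le Q+\kappa^2(a^2-Q).$$
It follows that
$$\sum_i(a_i^2+2\kappa a_i)=Q+2\kappa a\le b^2,$$
which also holds when $Q=0$.

On the cap where $a_i>0$, the $i$-th summand equals $b^2-\|p\|^2$, where $p$ is the orthogonal projection of $z$ onto $u_i^\perp$. This projection maps the cap onto a $d$-dimensional ball of radius $b$ and does not increase area. So the integral of each summand over $\mathbb S^d$ is at least
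$$\int_{\|p\|<b}(b^2-\|p\|^2)\,dp=\frac{2\omega_db^{d+2}}{d+2}.$$
The integral of the sum is at most $b^2|\mathbb S^d|$. Hence
$$ms^d\le\frac{d+2}2\,2^{-d/2}A_d .$$
For $d\ge14$, both $(d+1)(d+2)2^{-d/2}$ and the integral in (2) decrease with $d$. Since $A_{14}=4096/429$, the bound is at most $256/429<3/5$. $\square$

*Proof of Theorem 3(a).* Normalize $S$. Let $P$ be a pair whose images under $u$ are closest, at distance $2s$. These images lie in a cap of angular radius $\arcsin s$. By Lemmas 8 and 9,
$$m\rho(P)^d\le ms^d<3/5<2/e.$$
Now apply Lemma 7 with $t=2$. $\square$

### 3.3 Applying Simplex Matching

**Theorem 10 (Anshelevich and Karagiozova [AK11]).** Suppose that all pairs and triples of a finite set have nonnegative integer weights $w$, and that every triple $T$ with pairs $P_1,P_2,P_3$ satisfies
$$w(P_1)+w(P_2)+w(P_3)\le2w(T).$$
Then a minimum-weight partition into pairs and triples can be computed in polynomial time.

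*Proof of Theorem 3(b).* By part (a), it suffices to optimize over partitions into pairs and triples. Let $T$ be a triple with squared side lengths $D_1,D_2,D_3$. By the AM–GM inequality,
$$2c(T)-\sum_ic(P_i)=3d\ln\frac{4(D_1+D_2+D_3)}{9(D_1D_2D_3)^{1/3}}-6\ln\frac32\ge3d\ln\frac43-6\ln\frac32>1.\tag{4}$$

It remains to pass to integer weights without changing the optimum. Scale $X$ into $\mathbb Z^d$. For $|S|=m\in\{2,3\}$, the number
$$I(S)=W(S)^{dm}(6/m)^{2(d+1)m}$$
is a positive integer of polynomial length, and $\ln I(S)=2c(S)+2(d+1)m\ln3$. So our task is to minimize $\sum_{C\in\mathcal C}\ln I(C)$.

Each such sum is the logarithm of a positive integer that is at most $B=(\max_SI(S))^n$. Two distinct sums therefore differ by at least $1/(2B)$. Compute nonnegative integers $w(S)$ with
$$|w(S)-4nB\ln I(S)|\le1.$$
This requires polynomially many bits of each logarithm. By (4), the weights satisfy the hypothesis of Theorem 10.

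Rounding changes the weight of a partition by at most $n/2$, while distinct scaled sums differ by at least $2n$. Hence a partition of minimum weight is optimal. $\square$

## 4 Proof of Theorem 5

Fix $d\in\{2,3,4\}$. We reduce from planar exact cover by 3-sets. Its input is a family of 3-element sets whose incidence graph is planar and in which each element lies in two or three sets. Deciding whether a subfamily covers every element exactly once is NP-complete [DF86].

- In Section 4.1 we draw the incidence graph in the integer lattice and assign a price to every point. As usual in planar reductions, paths transmit a choice through their two alternating matchings.
- In Section 4.2 we show that every cluster costs at least its price, and we list the cases of equality.
- In Section 4.3 we show that a partition attaining the total price exists if and only if an exact cover exists.

### 4.1 Construct the Instance

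A lattice point is *even* or *odd* according to the sum of its coordinates.

A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with lattice points as nodes and internally disjoint lattice paths as edges [TT89]. Draw the incidence graph in this way and scale it by 4, so that all nodes are even.

Next, move each element node by one step to make it odd. A node of degree two moves along one of its paths. Up to symmetry, a node of degree three lies at $(0,0)$, and its paths leave in the directions $e_1,-e_1,e_2$. We move it to $(1,0)$ and let the third path begin with $(1,0),(1,1),(0,1)$.

Finally, scale by a sufficiently large odd constant $L$. Now all nodes and bends lie in $L\mathbb Z^2$, set nodes are even, and element nodes are odd. We identify the plane with the span of $e_1,e_2$ in $\mathbb R^d$.

The instance $X$ consists of all lattice points on the paths, together with the *cross*
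$$G_o=\{o,\ o\pm e_1,\dots,o\pm e_d\}$$
of every set node $o$. Three neighbours of $o$ lie on paths, and we call them *ports*. The other $2d-3$ neighbours are *spare points*.

Define
$$\gamma=\frac d2\ln2,\qquad \eta=\frac{(2d-1)\gamma-c(G_o)}3,\qquad\alpha=\gamma-\eta .$$
Since $V(G_o)=2d/(2d+1)$, we have $\eta\approx0.2817,\ 0.3435,\ 0.1359$ for $d=2,3,4$. Thus $0<\alpha<\gamma$, and $e^\alpha<1.51$ for $d=2$.

The *price* $y(x)$ is $-\gamma$ for a set node and $\gamma$ for a spare point. Every other point has price $\alpha$ if it is odd and $-\alpha$ if it is even. We write
$$y(S)=\sum_{x\in S}y(x),\qquad \operatorname{ex}(S)=c(S)-y(S).$$
By the choice of $\eta$, we have $\operatorname{ex}(G_o)=0$.

### 4.2 Bound the Cost of a Cluster

**Lemma 11.** Every $S\subseteq X$ with $|S|\ge2$ has $\operatorname{ex}(S)\ge0$. Equality holds exactly for the following *tight* sets:

1. two consecutive points of a path, neither of which is a set node;
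2. a set node with one of its spare points, or two spare points at distance $\sqrt2$;
3. a cross.

We prepare the proof with three lemmas. Throughout, $S\subseteq X$ and $m=|S|\ge3$.

**Lemma 12 (wide sets).** If $S$ has diameter at least $L/4$, then $\operatorname{ex}(S)>0$.

*Proof.* Suppose that $V(S)\le m/4$. Two points at distance at least $L/4$ contribute at least $L^2/32$ to $mV(S)$, so $m\ge L/3$. By Markov's inequality, at least half of $S$ lies within distance $\sqrt{m/2}$ of $\mu(S)$.

A ball of radius $R\ge1$ meets $O(1+R/L)$ lines of the grid with spacing $L$. So it contains $O(R+R^2/L)$ points of $X$, with an absolute constant. This gives $m=O(\sqrt m+m/L)$, which contradicts $m\ge L/3$ if $L$ is large enough.

Thus $V(S)>m/4$, and $c(S)>m\left(\frac d2\ln m-\ln\frac m2\right)\ge m\gamma\ge y(S)$. $\square$

**Lemma 13 (subsets of a cross).** If $S$ lies within distance 1 of a point $o\in L\mathbb Z^2$ and is not a cross, then $\operatorname{ex}(S)>0$.

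*Proof.* Let $j=|S\setminus\{o\}|$, so that $m\in\{j,j+1\}$. At most $\min\{j,2d-j\}$ of these $j$ points lack their opposite in $S$. Hence
$$W(S)=mj-\Big\|\sum_{x\in S}(x-o)\Big\|^2\ge mj-\min\{j,2d-j\}.$$
Let $Y=(2j-m)\gamma-\eta\max\{0,j-2d+3\}$. If $o$ is a set node, then $S$ contains at least $j-2d+3$ ports, so $y(S)\le Y$. Otherwise, either $o$ is odd and $y(S)<0$, or $o$ is even with two neighbours and $y(S)=\alpha$. In both cases $y(S)\le\alpha\le Y$. Therefore
$$\operatorname{ex}(S)\ge m\left(\frac d2\ln\frac{4\,(mj-\min\{j,2d-j\})}{m^2}-\ln\frac m2\right)-Y .$$
The table lists all values of the right-hand side, rounded down.

| | $j=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| $d=2$, $o\in S$ | 0.09 | 0.45 | cross | | | | |
| $d=2$, $o\notin S$ | | 1.07 | 0.84 | | | | |
| $d=3$, $o\in S$ | 0.33 | 0.01 | 0.57 | 0.46 | cross | | |
| $d=3$, $o\notin S$ | | 0.07 | 0.92 | 0.99 | 0.67 | | |
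| $d=4$, $o\in S$ | 0.84 | 0.94 | 0.65 | 1.04 | 1.00 | 0.61 | cross |
| $d=4$, $o\notin S$ | | 0.50 | 0.47 | 1.07 | 1.17 | 0.91 | 0.40 |

The smallest value is $\ln(3^{12}/2^{19})>0$. $\square$

**Lemma 14 (removing an outermost point).** Suppose that $S$ lies on the coordinate axes through a point $o\in L\mathbb Z^2$, and that $k=\max_{x\in S}\|x-o\|$ satisfies $2\le k\le3L/4$. Then some $x\in S$ has $\operatorname{ex}(S)>\operatorname{ex}(S\setminus\{x\})$.

*Proof.* At most three half-axes carry a path, so $m\le3k+2d-2$. Take $x\in S$ at distance $k$ from $o$. Then $y(x)=\pm\alpha$. Put
$$\tau=\frac{4\,\big\|\sum_{x'\in S}(x-x')\big\|^2}{m(m-1)},\qquad g(m)=\frac m2\Big(\frac m{m-1}\Big)^{m-1}<\frac{em}2 .$$
We have $4mV(S)=4(m-1)V(S\setminus\{x\})+\tau$. By concavity of the logarithm,
$$c(S)-c(S\setminus\{x\})\ge\frac d2\ln\tau-\ln g(m).$$
So it suffices to prove
$$\tau^{d/2}>e^{y(x)}g(m).\tag{5}$$

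For $d\ge3$, inequality (5) follows from $(\tau/2)^{3/2}>g(m)$, because $e^{y(x)}\le2^{d/2}$. For all three values of $d$, it follows from $\tau>1.51\,g(m)$. Here we use $e^\alpha<1.51$ for $d=2$, and $g(m)\ge27/8$ for $d\ge3$. In particular, $\tau\ge2.06\,m$ suffices.

Project the vectors $x-x'$ with $x'\ne x$ onto the direction of $x-o$. The $i$-th smallest projection is at least $\min\{i,k\}$. Summing, we obtain for every positive integer $j\le\min\{k,m-1\}$
$$\tau\ge\frac{4N_j^2}{m(m-1)},\qquad N_j=j\Big(m-\frac{j+1}2\Big).$$
We distinguish five cases.

*Case 1: $m\le5$.* Take $j=2$. For $m=3,4,5$ we get $\tau\ge6,\ 8.3,\ 9.8$, while $1.51\,g(m)<5.1,\ 7.2,\ 9.3$.

*Case 2: $m\ge6$, $k=2$, and $o$ is even.* Then $y(x)<0$ and $m\le2d+4$. Taking $j=2$ gives $\tau\ge10.8$. Now (5) follows from $g(8)<10.2$ for $d=2$, and from $g(12)<17<10.8^{3/2}$ for $d\ge3$.

*Case 3: $m\ge6$, $k=2$, and $o$ is odd.* There are no spare points at $o$. Up to symmetry, $S-o$ consists of six or seven of the points $0,\pm e_1,\pm2e_1,e_2,2e_2$. We may choose $x=o+2e_1$, and then $S$ contains $o-e_1$ or $o-2e_1$. So the projections sum to at least $N_2+1=2m-2$. For $m=6,7$ we get $\tau\ge13.3,\ 13.7$, while $1.51\,g(m)<11.3,\ 13.4$.

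*Case 4: $6\le m\le11$ and $k\ge3$.* Taking $j=3$ gives $\tau\ge19.2$ for $m\ge6$ and $\tau\ge24.5$ for $m\ge9$. Hence $\tau\ge2.06\,m$.

*Case 5: $m\ge12$ and $k\ge3$.* Let $\nu=2/7$ for $d=2$ and $\nu=1/5$ for $d\ge3$. The bound $m\le3k+2d-2$ gives $k\ge\nu m$; for $d=2$ we use that it forces $k\ge4$. Take $j=\lceil\nu m\rceil$. Then $(j+1)/2\le m/7+1\le m/4$, so $N_j\ge\frac34\nu m^2$ and $\tau\ge\frac94\nu^2m^2$. For $d=2$ this gives $\tau\ge2.2\,m$. For $d\ge3$ it gives $(\tau/2)^{3/2}\ge0.045^{3/2}m^3>1.37\,m>g(m)$. $\square$

*Proof of Lemma 11.* We use induction on $|S|$.

A pair at squared distance $D$ costs $d\ln D$. If $D=1$, its price is 0, except that a set node with a port has price $-\eta$. If $D\ge2$, its cost is at least $2\gamma$ and its price is at most $2\gamma$. Both bounds are attained exactly for two spare points with $D=2$.

Let $|S|\ge3$. By Lemma 12 we may assume that $S$ has diameter less than $L/4$. If a point of $S$ is within distance $L/4$ of some $o\in L\mathbb Z^2$, then $S$ lies on the axes through $o$. Otherwise $S$ lies on a single grid segment, and we let $o$ be an endpoint of that segment. In both cases $S$ is within distance $3L/4$ of $o$.

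If $S$ is within distance 1 of $o$, then it is a cross or Lemma 13 applies. Otherwise Lemma 14 and the induction hypothesis give $\operatorname{ex}(S)>0$. $\square$

### 4.3 Read Off an Exact Cover

*Proof of Theorem 5.* By Lemma 11, every well-defined partition costs at least $y(X)$, with equality if and only if all its clusters are tight.

Consider a path from a port $p$ to an element node $v$. Both ends are odd, so the path has an odd number of inner points. In a partition into tight sets, each inner point is paired with a neighbour on this path. Hence exactly one of $p$ and $v$ is paired with an inner point.

The only other tight set containing $p$ is its cross. So $v$ is paired along this path if and only if the cross of $p$ is a cluster. Every element node is paired along exactly one of its paths. Therefore the crosses that are clusters form an exact cover.

Conversely, suppose an exact cover is given. Make the crosses of its sets clusters, and pair the points of each path as just described. In each remaining cross, let $o+f$ be the spare point in the plane. List the points that are not ports in the order
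$$o+f,\ \ o+e_3,\dots,o+e_d,\ \ o,\ \ o-e_3,\dots,o-e_d,$$
and pair them consecutively. All resulting clusters are tight.

Thus an exact cover exists if and only if an optimal partition consists of tight sets, which is easy to check. Scaling $X$ by 3 makes the instance well-defined.

Finally, every well-defined partition of a cross into several parts has a part containing a port, and this part is not tight. So the partition costs more than $y(G_o)=c(G_o)$. $\square$

## 5 Proof of Theorem 6

- In Section 5.1 we find a subset of size $q$ to which Lemma 7 applies. Choosing a crowded cap and then averaging over its subsets is a standard method in multiple packing; see [BF63].
- In Section 5.2 we construct point sets without cheap clusters. We use random choice followed by deletion, as is done for multiple packings in [ZV22].
- In Section 5.3 we arrange such sets in the shape of a Gaussian.

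### 5.1 Split Off $q$ Points

We use the normalization of Section 3.1.

**Lemma 15.** Let $U\subseteq S$ have $k$ points, and let $2\le t\le k$. Then some $T\subseteq U$ with $|T|=t$ satisfies $\rho(T)^2\le e^{1/k-1/t}\rho(U)^2$.

*Proof.* For a uniformly random $T$ of size $t$, we have $\mathbb E\,M(T)=M(U)$ and
$$\mathbb E\,V(T)=\frac{(t-1)k}{t(k-1)}V(U)\le e^{1/k-1/t}V(U).$$
Jensen's inequality gives $\mathbb E\ln\rho(T)^2\le\frac1k-\frac1t+\ln\rho(U)^2$. $\square$

*Proof of Theorem 6(a).* Let $S$ be a cluster with $m\ge2q$ points, and put $r=d/q\ge(\ln d)/(1-\varepsilon)$.

If $m\le d$, Lemma 15 with $U=S$ gives a set $T$ of size $q$ with
$$\frac mq\,\rho(T)^d\le r\,e^{-r/4}.$$

If $m>d$, we claim that some $U\subseteq S$ of size $d$ has $m\rho(U)^d\le dA_d$. This is trivial if $m\le dA_d$. Otherwise, choose $\beta<\pi/2$ with $\sin^d\beta=dA_d/m$. A cap of angular radius $\beta$ has area at least $\omega_d\sin^d\beta$. So a uniformly random cap of this radius contains at least $d$ points of $u(S)$ in expectation, and Lemma 8 proves the claim. Lemma 15 now gives a set $T$ of size $q$ with
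$$\frac mq\,\rho(T)^d\le A_d\,r\,e^{(1-r)/2}.$$

By (2), both bounds tend to 0 as $d\to\infty$, uniformly over $r\ge(\ln d)/(1-\varepsilon)$. For large $d$, Lemma 7 therefore splits $S$ into two feasible clusters of smaller total cost. $\square$

### 5.2 Generate Point Sets by Sampling

Let $\Phi(T)=(2\pi e\,V(T)/d)^{d/2}$. This quantity scales like a volume, and (1) reads
$$\mathcal L_X(\mathcal C)=\sum_{C\in\mathcal C}|C|\ln\frac{n\,\Phi(C)}{|C|}.\tag{6}$$

**Lemma 16.** Let $\varepsilon>0$ and let $d$ be sufficiently large. For every $N$, the unit cube contains a set of $N$ points in which every subset $T$ with $|T|\ge(1+\varepsilon)d$ has $\Phi(T)\ge2|T|/N$.

*Proof.* Draw $2N$ independent uniform points from a cube of volume $2N$. Call a subset $T$ of size $t\ge(1+\varepsilon)d$ *bad* if $\Phi(T)<4t$. We show that all bad sets can be destroyed by deleting at most $N$ points in expectation. For some sample we can then keep exactly $N$ points without a bad subset, and scaling proves the lemma.

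Fix $t$ with $(1+\varepsilon)d\le t\le2N$, and define $\sigma$ by $(2\pi e\sigma^2)^{d/2}=4t$. For $d\ge8$, the length $h=\sigma\sqrt{8/d}$ is at most the side of the cube. So we can divide the cube into at most
$$2N(2/h)^d\le N(\pi ed)^{d/2}$$
subcubes of side at most $h$. For the centre $z$ of a subcube, let $v(x)=\omega_d\|x-z\|^d$. Let $B$ be the set of sample points with $v(x)<t$, and let
$$Z=\sum_{x\in B}\ln\frac t{v(x)} .$$
Put $b=\sqrt{\pi d}/(4e)$, which exceeds 1 for large $d$. We delete $B$ whenever $Z\ge t\ln b$. We do this for all $t$ and $z$, always computing $B$ and $Z$ from the original sample.

Let $T$ be a bad set of size $t$, and let $z$ be the centre nearest to $\mu(T)$. The mean of $\|x-z\|^2$ over $T$ is at most $V(T)+dh^2/4\le(d+2)\sigma^2$. By the AM–GM inequality and (2), the geometric mean of $v$ over $T$ is at most
$$\omega_d\big((d+2)\sigma^2\big)^{d/2}\le\frac{4et}{\sqrt{\pi d}}=\frac tb .$$
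Hence $T$ meets $B$, and $Z\ge\sum_{x\in T}\ln(t/v(x))\ge t\ln b$. So $T$ loses a point.

To count the deleted points, fix $\theta<1$ with $\theta(1+\varepsilon)>1$. For given $t$ and $z$, their expected number is at most
$$b^{-\theta t}\,\mathbb E\,e^{|B|+\theta Z}\le b^{-\theta t}\Big(1+\frac1{2N}\int_0^te\,(t/v)^\theta\,dv\Big)^{2N}\le\big(e^{e/(1-\theta)}b^{-\theta}\big)^t .$$
The base of the last power is $O_\varepsilon(d^{-\theta/2})$. Summing over $z$ and $t\ge(1+\varepsilon)d$ gives at most
$$N\,e^{O_\varepsilon(d)}\,d^{(1-\theta(1+\varepsilon))d/2},$$
which is at most $N$ for large $d$. $\square$

### 5.3 Assemble a Gaussian

**Lemma 17.** Let $2\le q\le\ell$ and $\lambda>1$. Suppose that for all large $N$ the unit cube contains a set $Y_N$ of $N$ points such that $\Phi(T)\ge\lambda|T|/N$ for all $T\subseteq Y_N$ with $q\le|T|\le\ell$. Then there is a set $X$ of more than $\ell$ points for which $\{X\}$ is strictly cheaper than every partition with all cluster sizes in $[q,\ell]$.

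*Proof.* Let $H=\frac d2\ln(2\pi e)$ and $\delta=\frac13\ln\lambda$. There are finitely many disjoint closed cubes $Q_j$, and positive rationals $p_j$ with sum 1, such that
$$\sum_jp_j\ln\frac{\operatorname{vol}Q_j}{p_j}\ge H-\delta,\qquad\frac d2\ln\Big(\frac1d\sum_jp_j\max_{x\in Q_j}\|x\|^2\Big)\le\delta .$$
To obtain them, take a fine grid on a large box, let the $p_j$ approximate the standard Gaussian masses of the cells, and shrink the cells slightly. The two sums over $j$ then approximate the Gaussian's differential entropy $H$ and its second moment $d$.

Let $n$ be a large common multiple of the denominators of the $p_j$. Form $X$ by placing a scaled copy of $Y_{p_jn}$ in each $Q_j$. The second inequality gives $\mathcal L_X(\{X\})\le n(H+\delta)$.

Consider a partition $\mathcal C$ with cluster sizes in $[q,\ell]$. A point whose cluster lies within $Q_j$ contributes at least $\ln(\lambda\operatorname{vol}Q_j/p_j)$ to (6). If a cluster meets two cubes, its value of $V$ is bounded below independently of $n$. Each of its points then contributes at least $\ln n-O(1)$, which exceeds all the preceding bounds for large $n$. Hence
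$$\mathcal L_X(\mathcal C)\ge n(\ln\lambda+H-\delta)>n(H+\delta).\qquad\square$$

*Proof of Theorem 6(b).* We may assume $\ell\ge q$. Apply Lemma 17 with $\lambda=2$ to the sets from Lemma 16. $\square$

## 6 Special Cases

### 6.1 No Weight Term

The UCMLE objective of [BBB16] is (1) without the terms $\ln(n/|C|)$. The following corollary shows that these terms cause the hardness in Theorem 5.

**Corollary 18.** For every $d\ge1$ and $X\subset\mathbb Q^d$, the UCMLE objective can be minimized over all well-defined partitions in polynomial time.

*Proof.* By Lemma 15, every cluster with at least four points contains a pair $P$ with $\rho(P)<1$. By (3), splitting off $P$ lowers the objective. The argument of Section 3.3 now applies with $I(S)=(36\,W(S)/m^2)^{dm}$ and with the lower bound $3d\ln\frac43$ in (4). $\square$

### 6.2 Dimension Five

Extending Theorem 3(a) to all $d\ge5$ would require a strong bound on sphere packings.

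**Corollary 19.** Let $d\ge3$. Suppose that every instance of free CMLE in $\mathbb R^d$ has an optimal solution consisting of pairs and triples. Then the sphere packing density of $\mathbb R^d$ satisfies
$$\Delta_d\le2\,\omega_d\Big(\frac d{2\pi e}\Big)^{d/2}.$$

*Proof.* For large $N$, the unit cube contains $N$ points at pairwise distance at least $2r$, where $N\omega_dr^d\ge\Delta_d-o(1)$. Their pairs have $V\ge r^2$, and their triples have $V\ge4r^2/3$. Since $(4/3)^{d/2}\ge3/2$, both satisfy
$$\frac{N\,\Phi(T)}{|T|}\ge\frac{\Delta_d-o(1)}{2\omega_d}\Big(\frac{2\pi e}d\Big)^{d/2}.$$
If the claimed bound failed, Lemma 17 with $q=2$ and $\ell=3$ would contradict the hypothesis. $\square$

For $d=5$ the bound reads $\Delta_5<0.489$. By comparison, the lattice $D_5$ has density about $0.465$, and the linear programming bound of Cohn and Elkies [CE03] is about $0.525$.

## References

[AK11] E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM J. Comput.* 40, 2011.

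[BBB16] J. Blömer, S. Brauer and K. Bujna. Hard-clustering with Gaussian mixture models. arXiv:1603.06478, 2016.

[BF63] N. M. Blachman and L. Few. Multiple packing of spherical caps. *Mathematika* 10, 1963.

[Bli29] H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.* 101, 1929.

[BW10] J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. *ICALP*, 2010. arXiv:1004.3811.

[CE03] H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.

[CG92] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Comput. Statist. Data Anal.* 14, 1992.

[DF86] M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *J. Algorithms* 7, 1986.

[DM02] J. Domingo-Ferrer and J. M. Mateo-Sanz. Practical data-oriented microaggregation for statistical disclosure control. *IEEE Trans. Knowl. Data Eng.* 14, 2002.

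[GR10] M. T. Gallegos and G. Ritter. Using combinatorial optimization in model-based trimmed clustering with cardinality constraints. *Comput. Statist. Data Anal.* 54, 2010.

[MNV12] M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoret. Comput. Sci.* 442, 2012.

[Ran55] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.

[TD18] C. Tosh and S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *J. Mach. Learn. Res.* 18(175), 2018.

[TS14] J. Tabor and P. Spurek. Cross-entropy clustering. *Pattern Recognition* 47, 2014. arXiv:1210.5594.

[TT89] R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* 36, 1989.

[ZV22] Y. Zhang and S. Vatedka. Multiple packing: lower bounds via infinite constellations. arXiv preprint, 2022.
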